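# Beyond uniform error bounds: the sample complexity of kernel Koopman MPC in continuous time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much data Model Predictive Control (MPC) needs to regulate an unknown continuous-time control-affine plant safely and nearly optimally. The plant has $n\ge2$ states, convex constraints, quadratic cost and a known equilibrium with stabilizable linearization. Its vector fields lie in a ball of the native space of a Wendland kernel of smoothness $k\ge1$. A kernel surrogate built from exact or sufficiently averaged noisy velocity data with fill distance $h$ has worst-case uniform error of order $h^{k+1/2}$. We prove that MPC with suitable terminal conditions needs a constraint tightening of order $h^{k+1}$ only, converges exponentially, and exceeds the optimal infinite-horizon cost by $O(h^{k+1})$. This holds with high probability from all initial states whose optimal cost is bounded and changes at most linearly with the constraint level. A fully actuated example shows that the resulting sample complexity is optimal among deterministic schemes for exact data, and optimal up to a squared logarithm among all schemes for Gaussian noise. For $k=1$, control thus needs, up to logarithms, the $3/4$ power of the number of samples needed for uniform identification.

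## I. Introduction

Guarantees for MPC with a learned model are usually obtained in two stages. One first bounds the model error on the operating region and then makes the controller robust against every error of that size. In the Koopman framework, kernel extended dynamic mode decomposition (kEDMD) provides the first stage. With a Wendland kernel of smoothness $k$ and fill distance $h$, its uniform error is $O(h^{k+1/2})$ [4], [5].

For the second stage, Schimperna, Bold, Köhler, Worthmann and Magni [1] prove recursive feasibility and asymptotic stability of discrete-time MPC with state constraints and terminal conditions. An error bound proportional to state and input gives stability, as in [2], [3], and the uniform bound sets the constraint tightening. They identify this conservative tightening as the main weakness of the method. Subsequent work propagates errors with contraction metrics [6], [7], and suboptimality estimates are given in [8], [9]. These analyses all start from pointwise bounds on the mismatch. They do not decide whether that much accuracy is necessary.

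In this paper we show that, for continuous-time plants, it is not. We consider control-affine systems with vector fields in a ball of the native space and with a stabilizable linearization. For initial states satisfying a calmness condition (Definition 1), we ask for constraint satisfaction, exponential convergence and a cost within $\delta$ of the optimum. The worst-case numbers of velocity samples have the following orders.

| Task | Exact data | Gaussian noise (up to logarithms) |
|---|---|---|
| Model with uniform error $\delta$ | $\delta^{-n/(k+1/2)}$ | $\delta^{-(n+2k+1)/(k+1/2)}$ |
| Safe, stable, $\delta$-optimal control | $\delta^{-n/(k+1)}$ | $\delta^{-(n+2k+1)/(k+1)}$ |

The second row is attained by nominal MPC with a fixed kernel surrogate. The lower bounds are proved for fully actuated plants and, in the case of exact data, for deterministic schemes. They allow adaptive experiments and controllers that keep learning in closed loop. Any design that first identifies the plant uniformly to accuracy $\delta$ therefore needs polynomially more data than necessary.

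Two properties of nearly optimal trajectories cause the gain. First, they do not linger, so they average the model error over many data cells. Second, they form a set of small metric entropy, which limits how well the optimizer can exploit noise in the model. We prove both without uniqueness of optimal controls or second-order sufficient conditions, and with possibly active constraints.

Averaging along curves is a known idea. It appears in the estimation of integral curves of noisy vector fields [10] and, through trace inequalities, in bounds on Riemannian distances [11]. In our setting the curve is chosen by an optimizer that has seen the data, and it must stay safe in closed loop. Control is also known to be easier than identification in other settings. Examples are the quadratic loss of certainty-equivalent LQR [12] and Lyapunov certification from demonstrations under a coverage assumption [13]. The closest minimax result we know is that of Hu and Simchi-Levi [14] for Sobolev kernel reinforcement learning. There the averaging comes from bounded transition densities, which deterministic plants do not have.

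Section II describes the plant, the controller and an integrated error bound. Section III derives the closed-loop guarantees from this bound, and Section IV verifies it for kernel surrogates. Section V proves the lower bounds, and Section VI concludes.

**Notation.** $\|\cdot\|$ is the Euclidean or induced norm, $\|x\|_M^2=x^\top Mx$, and $\mathcal B_r$ is the closed ball of radius $r$ about the origin. We write $[a:b]=\mathbb Z\cap[a,b]$, and $\oplus,\ominus$ for the Minkowski sum and Pontryagin difference. $H^\sigma=H^\sigma(\mathbb R^n)$ is the $L^2$-Sobolev space.

## II. Setup and MPC with terminal conditions

Let $n\ge2$ and consider the plant
$$\dot x=f(x,u)=\sum_{j=0}^m g_j(x)u_j,\qquad u_0:=1, \tag{1}$$
with constraints $x\in\mathbb S$ and $u=(u_1,\dots,u_m)\in\mathbb U$. Controls are measurable functions with values in $\mathbb U$. Both sets are compact and convex and contain $\mathcal B_{2/\Gamma}$, where $\Gamma\ge1$ is a known constant. The stage cost is $\ell(x,u)=\|x\|_Q^2+\|u\|_R^2$ with $Q,R\succ0$. Fix $k\ge1$ and put $\sigma=\frac{n+1}2+k$.

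**Assumption 1 (Plant).** We have $g_0(0)=0$ and $\|g_j\|_{H^\sigma}\le\Gamma$ for $j\in[0:m]$. For the linearization $(A,B)$ at the origin, there is $K$ with $\|K\|\le\Gamma$ and $\|e^{t(A+BK)}\|\le\Gamma e^{-t/\Gamma}$ for $t\ge0$.

By Sobolev embedding, the $g_j$ are bounded in $C^{1,1/2}$. Below, $C,c>0$ may change from line to line. They depend only on $n,m,k,\Gamma,\mathbb S,\mathbb U,Q,R$ and, once introduced, on the horizons, the sampling period, the kernel and the data domain. All optimal control problems below have input-affine dynamics, convex cost and a compact convex input set. They therefore have minimizers whenever their value is finite.

Put $\mathbb S_\lambda=\mathbb S\ominus\mathcal B_\lambda$ for $\lambda\ge0$ and $\mathbb S_\lambda=\mathbb S\oplus\mathcal B_{|\lambda|}$ for $\lambda<0$. Let $V_\lambda(x_0)$ be the infimum of $\int_0^\infty\ell\,dt$ over plant trajectories from $x_0$ that stay in $\mathbb S_\lambda$. Our benchmark is $V:=V_0$.

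**Definition 1 (Regular state).** A state $x_0$ is *regular* if $V(x_0)\le\Gamma$ and
$$|V_\lambda(x_0)-V(x_0)|\le\Gamma|\lambda|\qquad\text{for }|\lambda|\le1/\Gamma .$$

This is a two-sided calmness condition in the sense of [15], and it allows active constraints. It also holds for almost every constraint level. Indeed, if $V_{\lambda_1}(x_0)<\infty$ for some $\lambda_1>0$, the monotone function $\lambda\mapsto V_\lambda(x_0)$ is differentiable at almost every $\lambda\in(0,\lambda_1)$. At such a level, $x_0$ is regular for the constraint set $\mathbb S_\lambda$ and some $\Gamma$.

The controller uses a surrogate $f^\varepsilon=f+e$ with $e(x,u)=\sum_{j=0}^m e_j(x)u_j$. It only uses values on $\mathbb S$, so we may extend $e$ from $\mathbb S$ to $\mathbb R^n$ in any convenient way. The following assumptions refer to one such extension.

**Assumption 2 (Proportional error).** We have $e_0(0)=0$ and $\|e_j\|_{C^1(\mathbb R^n)}\le\varepsilon\le1$ for $j\in[0:m]$.

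In particular, $\|e(x,u)\|\le C\varepsilon(\|x\|+\|u\|)$. We fix a constant $L\ge1$ that bounds the Lipschitz constants in $x$ of all such $f$ and $f^\varepsilon$. Both vector fields are bounded by $C(\|x\|+\|u\|)$, so their trajectories satisfy
$$\big|\,\|x(t')\|^2-\|x(t)\|^2\big|\le C\int_t^{t'}\ell(x,u)\,ds,\qquad t\le t'. \tag{2}$$

**Lemma 1 (Local value functions).** *Let Assumptions 1 and 2 hold with $\varepsilon$ sufficiently small. Let $\tilde V$ be the infinite-horizon value function of $f$ or of $f^\varepsilon$ without state constraints. Then $\tilde V(x)\ge c\|x\|^2$ for all $x$, and there is a constant $r>0$ such that*
$$|\tilde V(x)-\tilde V(x')|\le C(\|x\|+\|x'\|)\|x-x'\|\qquad\text{on }\mathcal B_{2r}. \tag{3}$$
*Optimal trajectories from $\mathcal B_{2r}$ stay in $\mathcal B_{1/\Gamma}$ and satisfy $\tilde V(x(t))\le e^{-ct}\tilde V(x(0))$.*

*Proof.* By (2), trajectories of finite cost tend to zero, and the lower bound follows. Let $P$ solve $(A+BK)^\top P+P(A+BK)=-I$. For small $\varepsilon$, the feedback $u=Kx$ makes $\|x\|_P^2$ decay exponentially on a fixed neighborhood of the origin. Hence $\tilde V\le C\|x\|^2$ on a fixed ball.

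For small $r$, (2) confines an optimal pair $(x,u)$ from $\mathcal B_{2r}$ to that ball and to $\mathcal B_{1/\Gamma}$, with $\|x\|_\infty+\|x\|_{L^2}+\|u\|_{L^2}\le C\|x(0)\|$. Along it, $\frac d{dt}\tilde V=-\ell\le-c\tilde V$.

To prove (3), track this pair from $x'(0)\in\mathcal B_{2r}$ with
$$u'=(1-\Gamma\|K\xi\|)u+K\xi,\qquad \xi=x'-x .$$
While $\xi$ is small, $u'$ is a convex combination of $u$ and a point of $\mathcal B_{1/\Gamma}$, so $u'\in\mathbb U$. Moreover,
$$\|\dot\xi-(A+BK)\xi\|\le C\big(\varepsilon+\sqrt r+\sqrt{\|\xi\|}+\|u\|\big)\|\xi\| .$$
Thus $\frac d{dt}\|\xi\|_P^2\le(-c+C\|u\|^2)\|\xi\|_P^2$ while $\xi$ is small. For small $r$, this gives $\|\xi(t)\|\le Ce^{-ct}\|\xi(0)\|$ for all $t$. The two costs differ by at most
$$C\int_0^\infty(\|x\|+\|u\|+\|\xi\|)\|\xi\|\,dt\le C(\|x(0)\|+\|\xi(0)\|)\|\xi(0)\| .$$
Exchanging the two initial states proves (3). ∎

State constraints $\mathbb S_\lambda$ with $|\lambda|\le1/\Gamma$ therefore do not change either value function on $\mathcal B_{2r}$. After reducing $r$, all states in $\mathcal B_{2r}$ are regular.

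As terminal cost $V_{\rm f}^\varepsilon$ we take the optimal infinite-horizon cost of the surrogate in $\mathbb S$. The terminal region is $\mathbb X_{\rm f}^\varepsilon=\{V_{\rm f}^\varepsilon\le c_{\rm f}\}$. By Lemma 1, we can fix constants $c_{\rm f},r_{\rm f}>0$ such that
$$\mathcal B_{r_{\rm f}}\subseteq\mathbb X_{\rm f}^\varepsilon\subseteq\mathcal B_{r/2}.$$
The controller is a sampled-data version of the scheme in [1], with the Lipschitz tightening of [16].

> **Algorithm 1 (MPC with terminal conditions).**
> *Input:* horizon $T$, sampling period $\tau$, margin $\lambda$. For $j=0,1,\dots$:
>
> 1. Measure $x_j=x(j\tau)$.
> 2. Solve
> $$V_T^\varepsilon(x_j)=\min_u\ \int_0^T\ell(y,u)\,dt+V_{\rm f}^\varepsilon(y(T)) \tag{OCP}$$
> subject to $\dot y=f^\varepsilon(y,u)$, $y(0)=x_j$, $y(t)\in\mathbb S_{\lambda e^{Lt}}$ on $[0,T]$, and $y(T)\in\mathbb X_{\rm f}^\varepsilon$.
> 3. Apply a minimizing control to the plant for time $\tau$.

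It remains to state the condition that replaces the uniform error bound. Let $\Pi$ be the projection onto $\mathcal B_r$, and put
$$\Phi(x)=V(\Pi x)+C_\Phi\operatorname{dist}(x,\mathcal B_r).$$
We take $C_\Phi$ so large that $\Phi\ge V$ on $\mathcal B_{2r}$ and $\Phi\ge\Gamma$ outside $\mathcal B_{2r}$. For a curve $x$ and a control $u$ on $[0,T']$, define
$$\mathcal J(x,u)=\int_0^{T'}\ell(x,u)\,dt+\Phi(x(T'))+\Gamma^2\max_t\operatorname{dist}(x(t),\mathbb S).$$
Both distance functions vanish on $\mathcal B_r$, so they and $\Phi$ satisfy (3) on all of $\mathbb R^n$. Hence
$$|\mathcal J(x,u)-\mathcal J(x',u)|\le C(\|x\|_\infty+\|x'\|_\infty)\|x-x'\|_\infty. \tag{4}$$

For a plant trajectory from a regular state $x_0$, define its *gap* and its *integrated error* by
$$\mathcal G=\mathcal J(x,u)-V(x_0),\qquad \mathcal E=\max_{t\le T'}\Big\|\int_0^te(x,u)\,ds\Big\| .$$
For every horizon we have
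$$\mathcal G\ge0. \tag{5}$$
To see this, let $v=\max_t\operatorname{dist}(x(t),\mathbb S)$. If $v>1/\Gamma$ or $x(T')\notin\mathcal B_{2r}$, then $\mathcal J\ge\Gamma\ge V(x_0)$. Otherwise, continuing optimally from $x(T')$ gives $\mathcal J\ge V_{-v}(x_0)+\Gamma^2v\ge V(x_0)$.

**Assumption 3 (Integrated error).** For each horizon $T'$ in a given finite set, every plant trajectory on $[0,T']$ from a regular state $x_0$ satisfies
$$\|x_0\|\,\mathcal E\le\delta\sqrt{\|x_0\|}+\varepsilon\,\mathcal G. \tag{6}$$

A uniform error bound $\eta$ gives (6) with $\delta=C\eta$. Condition (6) is weaker in two ways: it only involves integrals of the error, and it tolerates larger errors along expensive trajectories.

## III. Recursive feasibility, stability & near-optimality

We now show that the parameter $\delta$ in (6) determines both the tightening and the loss of performance.

**Theorem 1.** *Let Assumption 1 hold. There is a constant $T_0\ge1$ such that, for all $T\ge T_0$ and $\tau\in(0,1]$, there are constants $J\in\mathbb N$, $\Lambda\ge1$ and $\varepsilon_0>0$ with the following property.*

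*Let Assumptions 2 and 3 hold with $\varepsilon,\delta\in(0,\varepsilon_0]$ and the horizons $T+j\tau$, $j\in[0:J]$. Then Algorithm 1 with $\lambda=\Lambda\delta$, started at any regular state $x_0$, is feasible at all sampling times. For all $t\ge0$, the closed loop satisfies*
$$x(t)\in\mathbb S,\qquad\|x(t)\|\le Ce^{-ct}\|x_0\|,\qquad\int_0^\infty\ell(x,u)\,ds\le V(x_0)+C\delta. \tag{7}$$

*Proof.* The constants $C,c,C_1,J$ below do not depend on $\Lambda,\varepsilon,\delta$. We first choose $\Lambda$ large and then $\varepsilon_0$ small, so that $\varepsilon$ and $\lambda$ are as small as needed. In particular, $2\lambda e^{L(T+\tau)}\le1/\Gamma$.

Let $x$ and $y$ be the responses of plant and surrogate on $[0,T]$ to the same initial state and control. Gronwall's inequality gives
$$\|x-y\|_\infty\le C\mathcal E,\qquad\|x-y\|_\infty\le C\varepsilon\min_{z\in\{x,y\}}\int_0^T(\|z\|+\|u\|)\,dt. \tag{8}$$
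Here $\mathcal E$ may be the integrated error of any plant trajectory that contains $x$ as a piece. Averaging (2) over $[0,\tau]$ also gives
$$\int_0^\tau\ell(x,u)\,dt\ge c\|x(0)\|^2. \tag{9}$$

**Accuracy of the terminal cost.** Put $\Delta=V_{\rm f}^\varepsilon-V$ and let $0<\rho=\|\hat x\|\le r$. Let $u$ be infinite-horizon optimal from $\hat x$ for one of the two systems, and let $x,y$ be the two responses.

By Lemma 1, the optimal response lies in $\mathcal B_{\rho/4}$ at time $T$ if $T_0$ is large. By (8), the other response differs from it by at most $C\varepsilon\rho\le\rho/4$. Thus both stay in $\mathbb S$ and end in $\mathcal B_{\rho/2}$. Dynamic programming gives
$$\mathcal G^\varepsilon:=\int_0^T\ell(y,u)\,dt+V_{\rm f}^\varepsilon(y(T))-V_{\rm f}^\varepsilon(\hat x)\ge0 .$$
By (4), (8) and (6),
$$\big|\mathcal G-\mathcal G^\varepsilon-\Delta(\hat x)+\Delta(y(T))\big|\le C\rho\|x-y\|_\infty\le C\delta\sqrt\rho+\tfrac12\mathcal G .$$
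If $u$ is optimal for the plant, then $\mathcal G=0$, and so $\Delta(\hat x)\le\Delta(y(T))+C\delta\sqrt\rho$. If $u$ is optimal for the surrogate, then $\mathcal G^\varepsilon=0$, and so
$$0\le\tfrac12\mathcal G\le\Delta(\hat x)-\Delta(y(T))+C\delta\sqrt\rho. \tag{10}$$
Together these give $\sup_{\mathcal B_\rho}|\Delta|\le\sup_{\mathcal B_{\rho/2}}|\Delta|+C\delta\sqrt\rho$. Since $\Delta(x)\to0$ as $x\to0$, iteration yields
$$|\Delta(x)|\le C\delta\sqrt{\|x\|}\qquad\text{on }\mathcal B_r. \tag{11}$$
For the surrogate-optimal control, (10) now gives $\mathcal G\le C\delta\sqrt\rho$. By (6) and (8),
$$\rho\|x-y\|_\infty\le C\min\{\delta\sqrt\rho,\ \varepsilon\rho^2\}. \tag{12}$$

**Closed loop in the terminal region.** Let $x_j\in\mathbb X_{\rm f}^\varepsilon$ and $\rho=\|x_j\|$. The infinite-horizon optimal trajectory of the surrogate is admissible in (OCP). Therefore $V_T^\varepsilon(x_j)=V_{\rm f}^\varepsilon(x_j)$, and every minimizer of (OCP) extends to an infinite-horizon optimal control. By (3) and (12),
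$$\int_{j\tau}^{(j+1)\tau}\ell\,dt+V_{\rm f}^\varepsilon(x_{j+1})\le V_{\rm f}^\varepsilon(x_j)+C\min\{\delta\sqrt\rho,\ \varepsilon\rho^2\}.$$
The second entry of the minimum and (9) show that $V_{\rm f}^\varepsilon(x_j)$ decreases geometrically. The sampled states thus remain in $\mathbb X_{\rm f}^\varepsilon$. Between samples, the state lies in $\mathbb S$ and has norm at most $C\rho$.

Summing with the first entry bounds the remaining closed-loop cost by $V_T^\varepsilon(x_j)+C\delta$. Together with (11), this proves the theorem for $x_0\in\mathbb X_{\rm f}^\varepsilon$.

**Initial feasibility.** Now let $x_0\notin\mathbb X_{\rm f}^\varepsilon$. Then $\|x_0\|\ge r_{\rm f}$, and (6) becomes
$$\mathcal E\le C(\delta+\varepsilon\mathcal G). \tag{13}$$
Put $\lambda'=2\lambda e^{LT}$ and take an optimal pair $(x,u)$ for $V_{\lambda'}(x_0)\le V(x_0)+\Gamma\lambda'\le\Gamma+1$.

At some time in $[0,T]$ we have $\|x\|_Q^2\le(\Gamma+1)/T$. For large $T_0$, Lemma 1 applies from that time on and gives $\|x(T)\|\le r_{\rm f}/2$. Hence the gap on $[0,T]$ is at most $\Gamma\lambda'$. By (8) and (13), the surrogate response satisfies
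$$\|x-y\|_\infty\le C(\delta+\varepsilon\lambda)\le\lambda .$$
It is therefore admissible in (OCP). With (4) and (11), we obtain $V_T^\varepsilon(x_0)\le V(x_0)+C\lambda$.

**Recursive feasibility.** Define
$$b_j=\int_0^{j\tau}\ell\,dt+V_T^\varepsilon(x_j)-V(x_0).$$
We claim, for $j\le J$, that (OCP) is feasible at $x_j$, that the closed loop stays in $\mathbb S$ up to time $j\tau$, and that
$$b_j\le C_1(j+1)\lambda. \tag{14}$$
Here $J$ is an integer larger than $(\Gamma+1)/(cr_{\rm f}^2)$, with $c$ from (9). The case $j=0$ has just been shown.

Assume the claim for some $j<J$. Let $(y,u)$ solve (OCP) at $x_j$, and let $x$ be the plant response to $u$ on the whole horizon. By (8), $\|x-y\|_\infty\le C\varepsilon$, so $x(T)\in\mathcal B_r$.

The state $x_j$ need not be regular. We therefore append $(x,u)$ to the closed loop on $[0,j\tau]$, which gives a plant trajectory from the regular state $x_0$. By (4) and (11), its gap is at most $b_j+C\|x-y\|_\infty+C\delta$. Inserting this in (13) and (8) and absorbing the term $C\varepsilon\|x-y\|_\infty$ gives
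$$\|x-y\|_\infty\le C\delta+C\varepsilon C_1(J+1)\lambda\le\kappa\lambda,\qquad\kappa:=\min\{1,e^{L\tau}-1\},$$
for large $\Lambda$ and small $\varepsilon$. Since $y(t)\in\mathbb S_\lambda$, the plant stays in $\mathbb S$.

As in [1], [16], we use a shifted candidate. Extend $(y,u)$ to $[0,T+\tau]$ by a surrogate-optimal tail. This tail lies in $\mathcal B_{1/\Gamma}$, so $y(t)\in\mathbb S_{\lambda e^{Lt}}$ throughout, and $V_{\rm f}^\varepsilon(y(T+\tau))\le e^{-c\tau}c_{\rm f}$. The surrogate response $y^+$ from $x_{j+1}$ to $u(\tau+\cdot)$ satisfies
$$\|y^+(t)-y(t+\tau)\|\le\kappa\lambda e^{Lt}\le\lambda e^{L(t+\tau)}-\lambda e^{Lt}.$$
Hence $y^+$ meets the tightened constraints. By (3), it meets the terminal constraint for small $\lambda$. Comparing costs gives $b_{j+1}\le b_j+C\lambda$, with $C$ independent of $C_1$. Taking $C_1$ large enough completes the induction.

**Stability and cost.** For small $\lambda$, (14) bounds the cost up to time $J\tau$ by $\Gamma+1$. By (9) and the choice of $J$, some $x_j$ with $j<J$ lies in $\mathbb X_{\rm f}^\varepsilon$. From then on, the analysis in the terminal region applies. The total cost is at most $V(x_0)+b_j+C\delta$, and $b_j\le C_1J\Lambda\delta$. Before time $j\tau$, the state lies in the compact set $\mathbb S$ and $\|x_0\|\ge r_{\rm f}$. This proves (7). ∎

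The horizon $T$ does not depend on $\delta$. The entire tightening is therefore $O(\delta)$, even if the uniform model error is much larger.

## IV. Kernel extended dynamic mode decomposition

Let $\mathsf k$ be a kernel whose native space is $H^\sigma$ with an equivalent norm. For integer $k$, the Wendland kernel of smoothness $k$ has this property [17, Ch. 10]. Let $\Omega\supset\mathbb S$ be an open ball. Choose nodes $\mathcal X=\{z_1=0,z_2,\dots,z_N\}\subset\Omega$ with fill distance at most $h$ and pairwise distances at least $h/\Gamma$. Then $N\le Ch^{-n}$. We write
$$\eta=h^{k+1/2},\qquad L_h=\log(1/h).$$

**Data and surrogate.** A *sample* at $(z,u)$ is $f(z,u)$ plus independent $\mathcal N(0,\nu^2I)$ noise, where $\nu\ge0$. At each node we apply the input $0$ and the $m$ unit vectors divided by $\Gamma$. For each input we take
$$q=\max\{1,\lceil\nu^2\eta^{-2}L_h^2\rceil\} \tag{15}$$
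samples. The mean for the zero input estimates $g_0(z_i)$. The differences of means, multiplied by $\Gamma$, estimate $g_j(z_i)$ for $j\ge1$. As in [1], [2], we then set the estimate of $g_0(0)$ to zero. With $Y_j\in\mathbb R^{n\times N}$ collecting the estimates of $g_j$, the surrogate is
$$f^\varepsilon(x,u)=\sum_{j=0}^mu_j\,Y_jK_{\mathcal X}^{-1}\mathbf k_{\mathcal X}(x), \tag{16}$$
where $K_{\mathcal X}=(\mathsf k(z_i,z_l))_{i,l}$ and $\mathbf k_{\mathcal X}(x)=(\mathsf k(z_i,x))_i$. This is generator kEDMD on the coordinate observables: the Koopman generators $\psi\mapsto\nabla\psi\cdot g_j$ are applied to the coordinate functions, and the results are interpolated by the kernel features.

**Theorem 2 (Integrated error).** *Let Assumption 1 hold. Fix $\varepsilon\in(0,1]$ and a finite set of horizons. For all sufficiently small $h$, uniformly in the plant and in $\nu$, the surrogate (15)–(16) satisfies Assumptions 2 and 3 with*
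$$\delta=C\varepsilon^{-1/3}h^{k+1}.$$
*This holds with probability at least $1-h$, and surely if $\nu=0$.*

Taking $\varepsilon=\varepsilon_0$ from Theorem 1 gives the upper bounds announced in the introduction.

**Corollary 1.** *Let Assumption 1 hold, and fix $T\ge T_0$ and $\tau\in(0,1]$. For every sufficiently small $\delta$, choose $h=c\,\delta^{1/(k+1)}$. Then the surrogate (16) uses at most*
$$C\Big(\delta^{-\frac n{k+1}}+\nu^2\,\delta^{-\frac{n+2k+1}{k+1}}\log^2\tfrac1\delta\Big)$$
*samples. With probability at least $1-h$, and surely if $\nu=0$, Algorithm 1 with $\lambda=\Lambda\delta$ remains feasible and satisfies (7) for all regular initial states simultaneously.*

The proof of Theorem 2 uses one estimate for kernel interpolation and two lemmas on nearly optimal trajectories.

**Square-summable local errors.** For $s\in(0,1]$ put
$$M_sw(x)=\sup_{\|z-x\|\le s}\big(\|w(z)\|+s\|Dw(z)\|\big),\qquad[w]_s^2=\sum_{\square}\sup_{x\in\square}M_sw(x)^2,$$
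where the sum runs over the cubes of the grid $s\mathbb Z^n$. Then
$$[w]_s\le Cs^{-n/2}\big(\|w\|_{L^2}+s^\sigma\|w\|_{H^\sigma}\big). \tag{17}$$
For $s=1$, this follows from $H^\sigma\subset C_b^1$ and the localization inequality $\sum_{z\in\mathbb Z^n}\|\psi(\cdot-z)w\|_{H^\sigma}^2\le C\|w\|_{H^\sigma}^2$ for $\psi\in C_c^\infty$ [18, §2.4.7]. Other $s$ follow by scaling.

Let $Iw$ denote the kernel interpolant of $w$. It has minimal native norm, so $\|Iw\|_{H^\sigma}\le C\|w\|_{H^\sigma}$. By [19], every $w\in H^\sigma$ that vanishes on $\mathcal X$ satisfies
$$\|w\|_{L^2(\Omega)}\le Ch^\sigma\|w\|_{H^\sigma} \tag{18}$$
for small $h$.

Fix $\chi\in C_c^\infty(\Omega)$ with $\chi=1$ on $\mathbb S$. We extend the model error from $\mathbb S$ by multiplying it by $\chi$. Each scalar component of $e_j$ then has the form
$$\bar e+w_\xi,\qquad\bar e=\chi(Ig-g),\qquad w_\xi=\chi I\xi .$$
Here $g$ is a component of $g_j$, and $I\xi$ interpolates the vector $\xi\in\mathbb R^N$ of nodal errors. The entries of $\xi$ are independent centered Gaussians with standard deviation at most $a:=\sqrt2\,\Gamma\eta/L_h$. We have
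$$[\bar e]_h\le C\eta,\qquad[w_\alpha]_h+\eta\|w_\alpha\|_{H^\sigma}\le C\|\alpha\|\quad\text{for all }\alpha\in\mathbb R^N. \tag{19}$$
The first bound follows from (17) and (18). For the second, interpolate $\alpha$ by a sum $v$ of disjoint smooth bumps of width $ch$. Then $\|v\|_{H^t}\le Ch^{n/2-t}\|\alpha\|$ for integers $0\le t\le\lceil\sigma\rceil$, and hence for $t=\sigma$ by the interpolation inequality. Since $I\alpha=Iv$, it remains to apply (18) to $Iv-v$ and then (17).

**Nearly optimal trajectories.** Fix a horizon $T'$. For $\rho\ge C_2h$ and $\theta\ge h$, let $\mathcal T_{\rho,\theta}$ be the set of plant trajectories $(x,u)$ on $[0,T']$ from regular states such that
$$\rho\le\|x(0)\|\le2\rho,\qquad\mathcal G\le\min\{\theta^2,2h\rho\}.$$
The constant $C_2$ is chosen in the next proof. These sets do not depend on the data, and $\rho\le C$ whenever they are nonempty.

**Lemma 2 (Occupation times).** *Every $(x,u)\in\mathcal T_{\rho,\theta}$ satisfies $c\rho\le\|x(t)\|\le C\rho$ and $\|u\|_{L^2}\le C\rho$. It spends time at most $Cs/\rho$ in any cube of side $s\in[h,1]$. Consequently,*
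$$\|M_sw(x(\cdot))\|_{L^2(0,T')}\le C\sqrt{s/\rho}\;[w]_s. \tag{20}$$

*Proof.* Applying (5) to the initial piece on $[0,t]$ gives
$$\int_t^{T'}\ell\le\Phi(x(t))+\mathcal G\le C\|x(t)\|^2+\mathcal G .$$
For $t=0$, this and (2) give the upper bounds.

If $\mathcal G\le\|x(t)\|^2$, it also gives $\|x(t')-x(t)\|\le C\sqrt{t'-t}\,\|x(t)\|$ for $t'\ge t$. So the norm loses at most a factor of two within a fixed time $t_0$. Choose $C_2=2\cdot4^{\lceil T'/t_0\rceil}$. Then $\mathcal G\le4^{-\lceil T'/t_0\rceil}\rho^2$, and induction gives $\|x(t)\|\ge2^{-\lceil T'/t_0\rceil}\rho$.

The occupation bound is trivial for $s>\rho$. Otherwise, let $t_1\le t_2$ be the first and last visits to the closed cube, and delete $[t_1,t_2]$ from the control. After $t_1$, the new plant trajectory stays within $Cs$ of the shifted old one. By (4) and (5),
$$0\le\mathcal G-\int_{t_1}^{t_2}\ell\,dt+C\rho s\le C\rho s-c\rho^2(t_2-t_1).$$
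Thus $t_2-t_1\le Cs/\rho$. Summing over cubes proves (20). ∎

**Lemma 3 (Entropy).** *For small $h$, the set $\mathcal T_{\rho,\theta}$ splits into at most $\exp(CL_h^2)$ classes such that any two members of a class satisfy*
$$\|u-u'\|_{L^2}+\|x-x'\|_{H^1(0,T')}\le C\theta\sqrt{L_h}. \tag{21}$$

*Proof.* Divide $[0,T']$ into $N_h=\lceil C_3L_h\rceil$ equal intervals. Label a trajectory by $V(x(0))$ and by its states at the $N_h+1$ division points, all rounded to a grid of spacing $h^2$. There are at most $\exp(CL_h^2)$ labels.

Take two trajectories with the same label, and put $v=\|u-u'\|_{L^2}$ and $s=\max\{h,\|x-x'\|_\infty\}$. Gronwall's inequality on each interval gives
$$s\le C\big(h+v/\sqrt{N_h}\big). \tag{22}$$
In particular, $s\le1$ for small $h$. We show that the averaged control would violate (5) if $v$ were large.

The midpoints $\bar x=(x+x')/2$ and $\bar u=(u+u')/2$ satisfy
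$$\dot{\bar x}-f(\bar x,\bar u)=\sum_{j=0}^m\Big[\tfrac12\big(g_j(x)+g_j(x')-2g_j(\bar x)\big)\bar u_j+\tfrac14\big(g_j(x)-g_j(x')\big)(u_j-u_j')\Big].$$
We claim that each $g=g_j$ satisfies
$$\int_0^{T'}\|g(x)+g(x')-2g(\bar x)\|\,dt\le Cs^2L_h/\sqrt\rho. \tag{23}$$

This needs an argument, because $g$ need not be $C^2$ when $k=1$. Consider the scales $t_i=2^{-i}\ge s$ with $i\ge0$. Let $g^{(i)}$ be the part of $g$ with frequencies of modulus in $(1/(2t_i),1/t_i]$, or in $[0,1]$ for $i=0$. Let $g^>$ be the remainder. By (17),
$$[D^2g^{(i)}]_{t_i}\le Ct_i^{k-3/2},\qquad[g^>]_s\le Cs^{k+1/2}.$$
The second difference of $g^{(i)}$ is at most $Cs^2M_{t_i}(D^2g^{(i)})(x)$. By (20), its integral is at most $Cs^2t_i^{k-1}/\sqrt\rho$. The second difference of $g^>$ is at most $4M_sg^>(x)$, with integral at most $Cs^{k+1}/\sqrt\rho$. Since $k\ge1$ and there are at most $CL_h$ scales, (23) follows.

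Let $z$ be the plant response from $x(0)$ to $\bar u$. Then $\|z\|_\infty\le C\rho$ because $\|\bar u\|_{L^2}\le C\rho$. Gronwall's inequality and (23) give
$$\|z-\bar x\|_\infty\le C\big(h^2+s^2L_h/\sqrt\rho+sv\big).$$
The stage cost is strongly convex, $\operatorname{dist}(\cdot,\mathbb S)$ is convex, and $x(T')$ and $x'(T')$ differ by at most $Ch^2$. Using (5), (4) and the common label, we obtain
$$\begin{aligned}
V(x(0))\le\mathcal J(z,\bar u)&\le\tfrac12\big(\mathcal J(x,u)+\mathcal J(x',u')\big)-cv^2+C(s^2L_h+sv)\\
&\le V(x(0))+\theta^2-cv^2+C(s^2L_h+sv).
\end{aligned}$$
Young's inequality and (22) give $v^2\le C\theta^2L_h+Cv^2L_h/N_h$, with $C$ independent of $C_3$. For large $C_3$, the last term can be absorbed. Finally, (1) gives $\|x-x'\|_{H^1}\le C(h^2+v)$. ∎

*Proof of Theorem 2.* **Pointwise bounds.** By (19), the values of $w_\xi$ and $hDw_\xi$ at any point are centered Gaussians with standard deviation at most $Ca$. Apply a union bound to the entries of $\xi$ and to these values on a grid in $\Omega$ whose spacing is a fixed high power of $h$. Between grid points, use the $H^\sigma$ bound in (19) and $H^\sigma\subset C^{1,1/2}$. With probability at least $1-h/2$, all components then satisfy
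$$\|w_\xi\|_\infty+h\|Dw_\xi\|_\infty\le Ca\sqrt{L_h}\le C\eta/\sqrt{L_h}. \tag{24}$$
Together with (19), this gives $\|e_j\|_\infty\le C\eta$ and $\|De_j\|_\infty\le C\eta/h\le C\sqrt h$. Since $e_0(0)=0$, Assumption 2 holds for small $h$.

**Reduction to nearly optimal trajectories.** We always have $\mathcal E\le C\eta$. If $\|x_0\|\le C_2h$, then $\|x_0\|\mathcal E\le Ch^{k+1}\sqrt{\|x_0\|}$. If $\mathcal G\ge h\|x_0\|$, then $\|x_0\|\mathcal E\le C(\eta/h)\mathcal G\le\varepsilon\mathcal G$. So (6) holds in both cases.

Every other trajectory belongs to some $\mathcal T_{\rho,\theta}$ for which $\rho/(C_2h)$ and $\theta/h$ are powers of two and
$$h\le\theta\le h+2\sqrt{\mathcal G}\le C\sqrt h. \tag{25}$$
There are at most $CL_h^2$ such pairs $(\rho,\theta)$. We show that, on each of these sets,
$$\mathcal E\le C\eta\sqrt{\theta/\rho}. \tag{26}$$
By (19) and (20), the deterministic part $\bar e$ contributes at most $C\eta\sqrt{h/\rho}$. This proves (26) for $\nu=0$.

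**Chaining.** Fix a class from Lemma 3, a member $(x^\circ,u^\circ)$ of it, a component of some $e_j$, and a time $t\in h\mathbb Z\cap[0,T']$. For $x$ in the class put
$$Z_x=\int_0^tw_\xi(x(s))\,u_j^\circ(s)\,ds .$$
This is a centered Gaussian process. A linear functional of $\xi$ has standard deviation at most $a$ times its Euclidean norm. Moreover,
$$|w(z)-w(z')|\le h^{-1}\|z-z'\|\big(M_hw(z)+M_hw(z')\big).$$
By (19), (20) and the Cauchy–Schwarz inequality,
$$\operatorname{sd}(Z_x)\le\beta,\qquad\operatorname{sd}(Z_x-Z_{x'})\le\beta\,\frac{\|x-x'\|_{L^2}}h,\qquad\beta:=Ca\sqrt{h/\rho}.$$

We use two classical results:

- A ball of radius $\varrho$ in $H^1(0,T')$ is covered by $\exp(C\varrho/s)$ balls of radius $s\le\varrho$ in $L^2$ [20].
- Suppose a centered Gaussian process has standard deviations at most $\beta$ and covering numbers $\mathsf N(s)$ in its increment metric. For $\zeta\ge1$, Dudley's inequality [21, Thm. 8.1.6] gives $\sup|Z|\le C\big(\int_0^{2\beta}\sqrt{\log\mathsf N(s)}\,ds+\beta\zeta\big)$ with probability at least $1-4e^{-\zeta^2}$.

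By (21), we may take $\varrho=C\theta\sqrt{L_h}$. The entropy integral is then at most $C\beta\sqrt{\varrho/h}$. With $\zeta=C_4L_h$, we obtain
$$\sup_x|Z_x|\le C\beta\big(\sqrt{\varrho/h}+L_h\big)\le C\eta\sqrt{\theta/\rho}.$$
There are at most $\exp(CL_h^2)$ choices of horizon, $(\rho,\theta)$, class, component and grid time. For large $C_4$, the bound holds for all of them with probability at least $1-h/2$.

By (21) and (24), replacing $u^\circ$ by the control of $x$ changes the integral by at most $C\eta\theta$. Passing to arbitrary times changes it by at most $C\eta h$. Since $\theta,\rho\le C$, this proves (26).

**Balancing error and gap.** By (25), (26) and Young's inequality,
$$\|x_0\|\mathcal E\le C\sqrt\rho\,\eta\big(\sqrt h+\mathcal G^{1/4}\big)\le C\sqrt\rho\,h^{k+1}+C\varepsilon^{-1/3}\rho^{2/3}\eta^{4/3}+\varepsilon\mathcal G .$$
We have $\rho^{2/3}\le C\sqrt\rho$ and $\rho\le\|x_0\|$. Finally, $\eta^{4/3}=h^{(4k+2)/3}\le h^{k+1}$ because $k\ge1$. This is (6). ∎

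The last step says that an optimizer which spends $\theta^2$ on detours collects at most a multiple of $\eta\sqrt\theta$ in spurious gains. Its net gain is $O(\eta^{4/3})$, which stays within the target order exactly when $k\ge1$. The same balance underlies Larkin's heuristic for elastic lines in random media [22].

## V. A worst-case example

We now show that the exponents in Corollary 1 cannot be improved in general. A *scheme* takes $d$ samples at points of $\mathbb R^n\times\mathbb U$, each chosen in the light of the previous results, and returns a controller or a model. A controller may use the whole past of the exact state trajectory. We only require that its closed loops have unique solutions.

**Theorem 3.** *Let $m=n\ge2$, $Q=R=I$, $\mathbb U=\mathcal B_2$ and $\mathbb S=\mathcal B_4$. Let $p$ be a unit vector and $\Gamma$ be sufficiently large. Consider the plants satisfying Assumption 1 for which $p$ is regular, and let $\delta$ be sufficiently small.*

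1. *Suppose a scheme returns, for each such plant, a controller whose cost from $p$ is at most $V(p)+\delta$. If $\nu=0$ and the scheme is deterministic, then $d\ge c\,\delta^{-n/(k+1)}$. If $\nu>0$ and the possibly randomized scheme succeeds with probability at least $3/4$, then $d\ge c\,\nu^2\delta^{-(n+2k+1)/(k+1)}$.*
2. *For schemes that return a model with uniform error at most $\delta$ on $\mathbb S\times\mathbb U$, the same bounds hold with the denominator $k+1$ replaced by $k+\frac12$.*

*Proof.* The reference plant is modeled on Maxwell's fish-eye lens, in which a whole family of rays joins two points.

**Reference plant.** The inversion $\iota(x)=p+(x-p)/\|x-p\|^2$ is a conformal involution with scale factor $\|x-p\|^{-2}$, and $\|\iota(x)\|=\|x\|/\|x-p\|$. Put $\omega=\iota/\|\iota\|$ and
$$W(x)=1-\frac{\|x-p\|}{\sqrt{\|x\|^2+\|x-p\|^2}},\qquad\gamma(x)=2\big(\|x\|^2+\|x-p\|^2\big)^{3/2}.$$
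The function $W$ is locally Lipschitz, with $W(0)=0$ and maximum $W(p)=1$. Away from $p$, we have $W=1-(1+\|\iota\|^2)^{-1/2}$. Hence $u^\star:=-\gamma\nabla W/2$ satisfies
$$\|u^\star(x)\|=\|x\|,\qquad D\omega(x)\,u^\star(x)=0\qquad(x\ne0,p).$$

Let $0\le\chi_0\le1$ be smooth, equal to one on $\mathcal B_2$ and supported in $\mathcal B_3$. The reference plant is $\dot x=\chi_0(x)\gamma(x)u$. For $x\ne p$,
$$\ell(x,u)+\tfrac d{dt}W(x)\ge\|\chi_0u-u^\star\|^2. \tag{27}$$
At almost every time with $x=p$, the left side equals $\ell\ge0$. Trajectories of finite cost tend to zero, so every trajectory from $p$ costs at least $1$.

For a unit vector $\bar\omega$ with $\bar\omega^\top p\le0$, the arc $\{\iota(t\bar\omega):t>0\}$ joins $p$ to $0$ within $\mathcal B_2$. Following it with $u^\star$ costs exactly $1$.

**Perturbed plants.** Choose $h$-separated unit vectors $\omega_1,\dots,\omega_M$ with $\omega_i^\top p\le0$ and $M\ge ch^{1-n}$. For a small constant $c_0$, the closed balls of radius $c_0h$ about the points
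$$z_{il}=\iota\big((1+lh)\omega_i\big),\qquad l\in[0:1/h],$$
are disjoint. They lie in $\mathcal Z=\{x\in\mathcal B_2:\frac12\le\|\iota(x)\|\le3\}$. We call the union of the balls with index $i$ *tube $i$*.

Let $0\le\psi\le1$ be smooth, equal to one on $\mathcal B_{1/2}$ and supported in $\mathcal B_1$. For one tube $i$ and a set $\mathcal I$ of at least $1/(2h)$ of its indices, consider
$$\dot x=\chi_0\gamma\,(1+\varphi)u,\qquad\varphi(x)=h^{k+1}\sum_{l\in\mathcal I}\psi\Big(\frac{x-z_{il}}{c_0h}\Big). \tag{28}$$
As in the proof of (19), $\|\varphi\|_{H^\sigma}\le Ch^{k+1}h^{(n-1)/2-\sigma}=C$.

These plants and the reference plant have linearization $(0,2I)$, and their trajectories from $p$ never leave $\mathcal B_3$. For large $\Gamma$, they therefore satisfy Assumption 1, and $p$ is regular for them.

On (28), the input $u^\star/(1+\varphi)$ retraces arc $i$. This trajectory spends time at least $c$ in $\{\varphi=h^{k+1}\}$, where $\|u^\star\|\ge c$. The optimal cost is thus at most $1-c_1h^{k+1}$. Choose $h$ such that $c_1h^{k+1}=2\delta$.

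Suppose a controller's closed loop on the reference plant avoids tube $i$. On (28), it produces the same trajectory and the same cost, which is at least $1$. It is therefore not $\delta$-optimal there.

**A good controller meets few tubes.** Consider a reference trajectory from $p$ with cost at most $1+\delta$. By (27),
$$\int_{\{x\ne p\}}\|\chi_0u-u^\star\|^2dt\le\delta,\qquad W(x(t'))\le W(x(t))+\delta\quad\text{for }t\le t'.$$
Between its first and last visits to $\mathcal Z$, the value of $W$ thus stays away from $0$ and $1$. On this interval, the state remains in a fixed compact subset of $\mathcal B_3\setminus\{0,p\}$. There $\ell\ge c$, so the interval has length at most $C$.

Since $\frac d{dt}\omega=\gamma\,D\omega\,(\chi_0u-u^\star)$, the direction $\omega$ varies by at most $C\sqrt\delta\le Ch$ on this interval. On tube $i$ we have $\|\omega-\omega_i\|\le Ch$. The trajectory therefore meets at most $C$ tubes.

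**Exact data.** Run the scheme on the reference plant, and suppose $d\le M/(4h)$. At least half of the tubes contain at most $1/(2h)$ sample points. For small $h$, one of them is avoided by the closed loop. Use its unsampled balls in (28). The data, and hence the controller, remain the same, so the scheme fails on this plant. Thus $d>M/(4h)\ge ch^{-n}$.

**Noisy data.** We use the standard change-of-measure argument [23, Ch. 2]. Let $\mathbb P_0$ be the law of the data and the output under the reference plant. Let $\mathbb P_i$ be the law under (28) with all balls of tube $i$. Let $\mathsf A_i$ be the event that the returned controller, applied to the reference plant, is $\delta$-optimal and avoids tube $i$. The preceding steps give
$$\frac1M\sum_i\mathbb P_0(\mathsf A_i)\ge\frac34\Big(1-\frac CM\Big)\ge\frac12,\qquad\mathbb P_i(\mathsf A_i)\le\frac14 .$$
Each sample lies in at most one tube, where its mean changes by at most $Ch^{k+1}$. The chain rule for relative entropy gives
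$$\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le C\,d\,h^{2k+2}/\nu^2 .$$
By Pinsker's and Jensen's inequalities, $\frac1{16}\le C\,d\,h^{2k+2}/(\nu^2M)$. Hence $d\ge c\,\nu^2h^{-(n+2k+1)}$, which proves the first part.

**Identification.** Replace $\varphi$ by a single bump of height $h^{k+1/2}$ on one of the at least $ch^{-n}$ balls. Its $H^\sigma$ norm is again bounded. With $h=C\delta^{1/(k+1/2)}$, the plant differs from the reference plant by more than $2\delta$ at some point of $\mathbb S\times\mathbb U$.

A deterministic scheme with exact data must therefore sample every ball. For noisy data, repeat the last argument with the event that the model is $\delta$-close to the reference plant. This gives $d\ge c\,\nu^2h^{-n}h^{-(2k+1)}$. ∎

The example uses a single initial state, which is known in advance. It also shows that the quadratic law for LQR in [12] has no worst-case analogue for this class. With $h^{-n}$ exact, deterministically chosen samples, the unavoidable loss is of order $h^{k+1}$, while the squared uniform error is of order $h^{2k+1}$.

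## VI. Conclusion

For continuous-time control-affine plants in a Sobolev ball with a stabilizable linearization, kernel MPC gains half an order in the fill distance over its uniform error bound. From regular initial states, the gain applies to both the constraint tightening and the closed-loop cost, and exponential convergence is retained. A fully actuated example shows that the sample complexity is optimal among deterministic schemes for exact data, and optimal up to a squared logarithm for Gaussian noise.

The results concern data and not computation. They assume velocity samples, exact state feedback and exact solution of (OCP), including its terminal cost, and the constants are not optimized. The gain comes from continuous motion through the data cells, so we do not claim it for discrete-time maps with a fixed step. Lower bounds for underactuated plants and the exact logarithmic factor remain open.
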